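# A Short Convergence Proof for Distributed Adaptive Spatial Filtering with Inexact Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Adaptive Signal Fusion (DASF) algorithm computes a spatial filter in a sensor network by letting the nodes take turns at a compressed optimization problem. A theorem of Hovine and Bertrand states that it approaches the stationary points of the network-wide problem even if each turn consists of only a few descent steps. We give a short, self-contained proof, which reads global stationarity directly from the subgradients supplied by the local solver. It needs neither a non-smooth chain rule nor a separate local-to-global optimality result, and it shows that the constraint qualification is superfluous in the non-smooth case. The proof covers every bounded choice of the numbers of local steps, and more generally every run whose increments tend to zero. Such a restriction is implicit in the original argument, and we show by an example that the statement is false without it.

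## I. Introduction

In a wireless sensor network, the channels that a spatial filter must combine are recorded at different nodes, and collecting them in one place is often too costly. The DASF framework [2], [3] avoids this by exchanging compressed signals. At each iteration, one node uses them to solve a small instance of the filter design problem. The framework was developed for smooth problems and later extended to block-separable non-smooth ones [4], [5], in both cases with an exact local solver.

Hovine and Bertrand [1, Theorem 1] replaced the exact solver by finitely many steps of a descent method. Their proof, the only one we know of, has three stages. Two lemmas show that the objective decreases and that the increments vanish. A third uses a non-smooth chain rule and a limit of sets of subgradients to show that accumulation points are stationary for each compressed problem. A proposition then converts these local statements into a global one, under a constraint qualification. Its proof is taken from [3] for smooth problems and from [5] for non-smooth ones, where the regularizer is assumed convex.

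In this work, we replace the last two stages by a single passage to the limit, and never form the compressed problems at an accumulation point. The solver supplies a small subgradient, and the block of it that belongs to the updating node is *not compressed*. In the non-smooth case, this block already is the required optimality condition. In the smooth case, it is a block of the gradient of the Lagrangian, and one linear system shows that the multipliers converge regardless of which node is updating.

Several ingredients come from earlier work. The descent estimate is standard [6] and is also the first stage of [1], from which we further borrow the use of consecutive iterates to reach every node. Extracting a node's own block is usual for block coordinate methods [7], and is done in [4, Theorem 1] at fixed points of exact DASF, for a convex regularizer and under a qualification. That compressed gradients determine the multipliers at a fixed point is an idea of [3]. The argument for convergence to a single point goes back to Ostrowski [8]. Our simplification comes from applying the ideas of [3], [4] to the iterates, before any limit is taken.

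One point in the statement needs correcting. In [1], the number $n_i$ of local steps at iteration $i$ is arbitrary. However, [1, Lemma 2] obtains vanishing increments by adding $n_i$ terms that each tend to zero, which is not justified if $(n_i)$ is unbounded. Adapting an example of Powell [9], we show that the theorem itself can then fail. We prove it for all bounded $(n_i)$, and for all unbounded $(n_i)$ for which the increments do vanish.

Sections II and III fix the problem and the algorithm. Section IV contains the proof, Section V gives the counterexample, and Section VI concludes.

## II. Problem Statement

A network of $K$ nodes observes a signal $\boldsymbol y$ and seeks a filter $X=[X_1^T,\dots,X_K^T]^T$, where $X_k\in\mathbb R^{M_k\times Q}$ belongs to node $k$. As in [1], the signal statistics are fixed and known exactly. The cost $\varphi(X^T\boldsymbol y,X^TB)$ and the finitely many constraint functions $\eta_m(X^T\boldsymbol y,X^TD_m)$ are then continuously differentiable functions of $X$, which we call $f$ and $\vartheta_m$. The feasible set is

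$$\mathcal X=\{X \mid \vartheta_m(X)\le 0\ \ (m\in\mathcal J_I),\quad \vartheta_m(X)=0\ \ (m\in\mathcal J_E)\}.$$

Its indicator $\delta_{\mathcal X}$ is $0$ on $\mathcal X$ and $+\infty$ elsewhere. The goal is to minimize a function $L$ of one of two forms. In the *smooth case*,

$$L(X)=f(X)+\delta_{\mathcal X}(X),\tag{1}$$

and the constraints may couple the nodes. In the *non-smooth case*, each constraint involves a single node, and a regularizer $\sum_k\gamma_k(X_k^TA_k)$ is added. Collecting the regularizer and the constraint indicator of node $k$ in one function $h_k$, with values in $\mathbb R\cup\{+\infty\}$, gives

$$L(X)=f(X)+\sum_{k=1}^K h_k(X_k).\tag{2}$$

No convexity is assumed. Throughout, norms and inner products are those of Frobenius, and $\nabla_kf$ is the $k$-th block of $\nabla f$.

## III. DASF Overview

Following [1], we describe a fully-connected network. At iteration $i$, the updating node is $q=q^i=1+(i\bmod K)$. It may choose its own block freely, and may multiply each other block on the right by a $Q\times Q$ matrix. The filters available to it are therefore $C^iU$, where

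$$C^i=\operatorname{BlkDiag}(X_1^i,\dots,X_{q-1}^i,I_{M_q},X_{q+1}^i,\dots,X_K^i)$$

and the local variable $U$ has blocks $U_q\in\mathbb R^{M_q\times Q}$ and $U_k\in\mathbb R^{Q\times Q}$ for $k\ne q$. (In [1], block $q$ is listed first, which only permutes the coordinates.) The local objective is

$$\widetilde L^i(U)=L(C^iU).$$

Define $\Theta(X)=\operatorname{BlkDiag}(X_1,\dots,X_K)$ and $E^i=\operatorname{BlkDiag}(I_Q,\dots,X_q^i,\dots,I_Q)$, with $X_q^i$ in position $q$. For every $G$ of the same size as $X$, block multiplication gives

$$[C^{iT}G]_q=G_q\qquad\text{and}\qquad C^iE^i=\Theta(X^i).\tag{3}$$

The first identity says that the updating node's block is uncompressed. The second says that every node has access to the same compression $\Theta$.

## IV. DASF with Inexact Local Solvers

### A. Useful concepts from variational analysis

Let $h$ take values in $\mathbb R\cup\{+\infty\}$ and be finite at $U$. A matrix $V$ is a *regular subgradient* of $h$ at $U$ if

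$$h(U')\ge h(U)+\langle V,U'-U\rangle+o(\|U'-U\|).$$

The set $\partial h(U)$ of *subgradients* consists of all limits of regular subgradients at points $U^l\to U$ with $h(U^l)\to h(U)$. It is empty where $h$ is infinite. The set of *stationary points* of $L$ is $\Omega=\{X\mid 0\in\partial L(X)\}$.

We use four textbook rules from [10], each at points where the functions involved are finite.

- **(R1)** [10, Exercise 8.8(c)] If $g$ is continuously differentiable, then $\partial(g+h)(U)=\nabla g(U)+\partial h(U)$.
- **(R2)** [10, Proposition 10.5] If $h(U)=\sum_kh_k(U_k)$ with each $h_k$ lower-semicontinuous, then $\partial h(U)=\prod_k\partial h_k(U_k)$.
- **(R3)** [10, Proposition 8.7] If $U^l\to U$, $h(U^l)\to h(U)$, $V^l\in\partial h(U^l)$ and $V^l\to V$, then $V\in\partial h(U)$.
- **(R4)** [10, Theorem 6.14, Exercise 8.14] Let $\mathcal S$ be defined by finitely many continuously differentiable constraints $g_m\le0$ or $g_m=0$. Suppose that the gradients of the constraints active at $U\in\mathcal S$, meaning those with $g_m(U)=0$, are linearly independent. Then $\partial\delta_{\mathcal S}(U)$ is the set of linear combinations of these gradients in which the inequalities have non-negative coefficients.

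### B. DASF algorithm with inexact solver

**Definition 1 (Inexact solver [1]).** At iteration $i$, the solver generates points $U^{i,0},U^{i,1},\dots$, with step lengths $s_{ij}=\|U^{i,j+1}-U^{i,j}\|$. For some constants $R^i,c^i>0$ and all $j$, they satisfy:

- **(C1)** $U_q^{i,0}=X_q^i$ and $U_k^{i,0}=I_Q$ for $k\neq q$, so that $C^iU^{i,0}=X^i$;
- **(C2)** $\widetilde L^i(U^{i,j})-\widetilde L^i(U^{i,j+1})\ge R^is_{ij}^2$;
- **(C3)** some $W\in\partial\widetilde L^i(U^{i,j+1})$ has $\|W\|\le c^is_{ij}$;
- **(C4)** $\liminf_iR^i>0$ and $\limsup_ic^i<\infty$.

The algorithm stops the solver after $n_i\ge1$ steps and sets $X^{i+1}=C^iU^{i,n_i}$. We write

$$W^i\in\partial\widetilde L^i(U^{i,n_i})$$

for the subgradient that (C3) provides at the last step.

### C. Convergence and Optimality

The following assumption and qualification are those of [1].

**Assumption 1.** The sublevel sets of $L$ are compact, and the restriction of $L$ to $\operatorname{dom}L=\{X\mid L(X)<\infty\}$ is continuous.

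**Definition 2 (Compressed LICQ).** For $X\in\mathcal X$, let $\mathcal A(X)=\{m\in\mathcal J_I\cup\mathcal J_E\mid\vartheta_m(X)=0\}$. The *compressed linear independence constraint qualification* holds at $X$ if the matrices $\Theta(X)^T\nabla\vartheta_m(X)$, $m\in\mathcal A(X)$, are linearly independent.

**Lemma 1 (Descent).** *Under Assumption 1, the iterates $X^i$, $i\geq1$, lie in a compact subset of $\operatorname{dom}L$, and $W^i\to0$. If $(n_i)$ is bounded, then also*

$$\|X^{i+1}-X^i\|\to0.\tag{4}$$

*Proof.* By (C4), $R=\inf_iR^i>0$ and $c=\sup_ic^i<\infty$. Since $W^0$ exists, $L(X^1)$ is finite. For $i\ge1$, summing (C2) gives

$$R\sum_{j=0}^{n_i-1}s_{ij}^2\le L(X^i)-L(X^{i+1})=:\Delta_i.$$

The iterates thus stay in the compact set $\{L\le L(X^1)\}$. As $L$ is bounded on this set, $\Delta_i\to0$. By (C3) and the Cauchy–Schwarz inequality,

$$\|W^i\|\le c\sqrt{\Delta_i/R},\qquad \|X^{i+1}-X^i\|\le\|C^i\|\sqrt{n_i\Delta_i/R}.\tag{5}$$

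The matrices $C^i$ are bounded because the iterates are, and the claims follow. ∎

**Theorem 1 (Convergence and Optimality).** *Let $(X^i)$ be generated by DASF with an inexact solver, under Assumption 1. Suppose that $(n_i)$ is bounded or, more generally, that (4) holds. In the smooth case, suppose also that the compressed LICQ holds at the accumulation points of $(X^i)$. Then*

$$\lim_{i\to\infty}\operatorname{dist}(X^i,\Omega)=0.$$

*If $\Omega$ is finite, then $(X^i)$ converges to a single stationary point.*

*Proof.* By Lemma 1, the iterates are bounded and (4) holds. For the first claim, it thus suffices to show that every accumulation point $\bar X=\lim_lX^{i_l}$ is stationary. Note that $\bar X\in\operatorname{dom}L$. Extend the subsequence to whole rounds by setting

$$\mathcal I=\{i_l+r\mid l\in\mathbb N,\ 0\le r<K\}.$$

Each node updates infinitely often in $\mathcal I$. By (4), both $X^i$ and $X^{i+1}$ tend to $\bar X$ along $\mathcal I$. In the two cases below, $i$ ranges over $\mathcal I$.

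*Non-smooth case.* Fixing all blocks but one in (2) at those of $\bar X$, we see from Assumption 1 that each $h_k$ is lower-semicontinuous, and continuous on its domain. When $q^i=q$,

$$\widetilde L^i(U)=f(C^iU)+h_q(U_q)+\sum_{k\ne q}h_k(X_k^iU_k).$$

Hence (R1), (R2) and the first identity in (3) give

$$W_q^i-\nabla_qf(X^{i+1})\in\partial h_q(X_q^{i+1}).$$

Letting $i\to\infty$ with $q^i=q$, we obtain $-\nabla_qf(\bar X)\in\partial h_q(\bar X_q)$ from (R3). This holds for every $q$, so $0\in\partial L(\bar X)$ by (R1) and (R2).

*Smooth case.* Let $\mathcal A=\mathcal A(\bar X)$, which contains $\mathcal A(X^{i+1})$ for large $i$. The local constraint function $U\mapsto\vartheta_m(C^iU)$ has gradient $C^{iT}\nabla\vartheta_m(X^{i+1})$ at $U^{i,n_i}$. By (3), multiplying these gradients by $E^{iT}$ gives

$$H_m^i=\Theta(X^i)^T\nabla\vartheta_m(X^{i+1}),\qquad m\in\mathcal A.$$

By the compressed LICQ, the $H_m^i$ converge to a linearly independent family. For large $i$ they are therefore independent, and so are the local gradients. Rules (R1) and (R4) now yield

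$$W^i=C^{iT}G^i,\qquad G^i=\nabla f(X^{i+1})+\sum_{m\in\mathcal A}\lambda_m^i\nabla\vartheta_m(X^{i+1}),\tag{6}$$

where $\lambda_m^i\ge0$ for inequalities, and $\lambda_m^i=0$ for those inactive at $X^{i+1}$. Multiplying $W^i=C^{iT}G^i$ by $E^{iT}$ gives

$$\sum_{m\in\mathcal A}\lambda_m^iH_m^i=E^{iT}W^i-\Theta(X^i)^T\nabla f(X^{i+1}).\tag{7}$$

The right-hand side converges, since $E^i$ is bounded and $W^i\to0$. The Gram matrix of the $H_m^i$ has an invertible limit. Taking inner products of (7) with the $H_m^i$ thus shows that $\lambda^i$ has a limit $\bar\lambda$ along the whole of $\mathcal I$. Consequently,

$$G^i\to\bar G=\nabla f(\bar X)+\sum_{m\in\mathcal A}\bar\lambda_m\nabla\vartheta_m(\bar X).$$

The compressed LICQ implies that the $\nabla\vartheta_m(\bar X)$, $m\in\mathcal A$, are independent, so $\bar G\in\partial L(\bar X)$ by (R1) and (R4). Along the iterations with $q^i=q$, (3) and (6) give $G_q^i=W_q^i\to0$. Every block of $\bar G$ is therefore zero, and $0\in\partial L(\bar X)$.

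*Convergence to a single point.* If $\Omega$ is finite, choose $\varepsilon>0$ such that its points are more than $3\varepsilon$ apart. For large $i$, the iterate $X^i$ is within $\varepsilon$ of a point of $\Omega$, and $\|X^{i+1}-X^i\|<\varepsilon$. The nearest point of $\Omega$ then no longer changes, and the first claim shows that $X^i$ converges to it. ∎

**Remark 1 (Other topologies).** In a general network, all nodes in one branch of a spanning tree rooted at $q$ share a single $Q\times Q$ block of $U$ [2], [5]. Lemma 1 is unaffected, and so is the non-smooth case once the terms $h_k$, $k\ne q$, are grouped by branch. In the smooth case, one can use $C^iU^{i,0}=X^i$ in place of $C^iE^i=\Theta(X^i)$. The same proof then applies if the matrices $\bar X^T\nabla\vartheta_m(\bar X)$, $m\in\mathcal A(\bar X)$, are independent. This is Condition 1a of [3], restricted to the active constraints. We do not treat the topology-dependent Condition 1b of [3].

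## V. An Example with Unboundedly Many Local Steps

By (5), Theorem 1 allows unbounded $(n_i)$ whenever $n_i\Delta_i\to0$. Moreover, (4) is clearly necessary for convergence to a single point. We now show that it does not follow from the other hypotheses. This section is not needed for the proof above. The bilinear cost and the six-point cycle are due to Powell [9], who used exact coordinate minimization. We check that a solver satisfying Definition 1 can follow the same cycle.

**Proposition 1.** *There is a problem of both forms (1) and (2), satisfying Assumption 1 and having three stationary points, with the following property. For some starting point and some unbounded $(n_i)$, DASF with a projected gradient solver satisfies (C1)–(C4), the compressed LICQ holds at all accumulation points, and none of these points is stationary.*

*Proof.* Take $K=3$, $Q=1$ and $X_k=[x_k,a_k]^T$, and consider

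$$\min_X\ -(x_1x_2+x_2x_3+x_3x_1)\quad\text{s.t.}\quad a_k=1,\ \ -3\le x_k\le3\quad(k=1,2,3).$$

This fits both forms, with identity data matrices and no regularizer. The feasible set is compact, so Assumption 1 holds.

*Stationary points.* Let $\sigma_k=\sum_{l\ne k}x_l$. By (R1) and (R4), a feasible point is stationary exactly when $x_k=3$ wherever $\sigma_k>0$, and $x_k=-3$ wherever $\sigma_k<0$. If $\sigma_1>0$ at such a point, then $x_1=3$ and $x_2,x_3>-3$. Hence $\sigma_2,\sigma_3>0$ and $x=(3,3,3)$. By symmetry, any non-zero $\sigma_k$ forces $x=\pm(3,3,3)$. If all $\sigma_k$ vanish, then $x=0$. These are the three stationary points.

*The solver.* At a feasible $X^i$, the constraints force $U_k=1$ for $k\ne q$ and $U_q=[u,1]^T$ with $u\in[-3,3]$. On this segment, the local objective is $\ell(u)=\text{const}-\sigma_qu$. A projected gradient step of size $1/2$ maps $u$ to the point $u^+$ of $[-3,3]$ nearest to $u+\sigma_q/2$. With $d=u^+-u$, the projection inequality $(\sigma_q/2-d)(v-u^+)\le0$ becomes

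$$\ell(v)-\ell(u^+)\ge-2d\,(v-u^+)\qquad\text{for all }v\in[-3,3].$$

Taking $v=u$ gives (C2) with $R^i=2$. The same inequality shows that $-2d$, padded with zeros in the fixed coordinates, is a subgradient of $\widetilde L^i$ at the new point. This gives (C3) with $c^i=2$, and hence (C4). We initialize the solver as in (C1).

*The iterates.* Let $t_i=(-1)^i(1+2^{-i})$, start at the feasible point with $x=(t_0,t_1,t_2)$, and choose $n_i=2^{i+4}+9$. We claim that at iteration $i$ the updating node holds $t_i$, and the next two nodes in cyclic order hold $t_{i+1}$ and $t_{i+2}$. This is true for $i=0$. If it is true for $i$, then $\sigma_q=t_{i+1}+t_{i+2}=(-1)^{i+1}2^{-i-2}$, and

$$t_i+n_i\frac{\sigma_q}{2}=(-1)^{i+1}\left(-1-2^{-i}+2+9\cdot2^{-i-3}\right)=t_{i+3}.$$

The intermediate points lie in $[-2,2]$, so none of these $n_i$ steps is clipped. The node thus replaces $t_i$ by $t_{i+3}$, which proves the claim.

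The accumulation points are therefore the six feasible points with $x\in\{-1,1\}^3$ and $x\ne\pm(1,1,1)$. None is stationary. At each of them only the constraints $a_k=1$ are active, and their compressed gradients form the standard basis of $\mathbb R^3$. ∎

**Remark 2 (Other updating orders).** The proof of Theorem 1 applies whenever each node updates at least once in every $T$ consecutive iterations: replace $K$ by $T$ in the definition of $\mathcal I$. It is not enough that each node updates infinitely often, as a footnote in [1] suggests. Indeed, count each gradient step above as a separate DASF iteration with $n_i=1$. The compressed LICQ still holds at all accumulation points, and these still include the six non-stationary points. If consecutive updating nodes must differ, one can interleave a fourth node with the same constraints, which starts at $x_4=0$ and does not appear in the cost.

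## VI. Conclusion

Convergence of DASF with an inexact solver follows from one descent estimate and one limit in the uncompressed block of the solver's subgradient. The compressed LICQ is only needed to control the multipliers of constraints that couple the nodes. It can be dropped for block-separable problems, even with a non-convex or extended-valued regularizer. The number of local steps may vary freely under any fixed bound, but it cannot be left entirely unrestricted.
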